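# Counting the facets of the chordal graph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposable graphical models over $n$ variables can be encoded by zero-one vectors, called *characteristic imsets*, whose convex hull is the *chordal graph polytope*. Studený and Cussens proved that the *clutter inequalities* are facet-defining for this polytope, which gives $\exp(\Theta(2^n/\sqrt n))$ facets. We construct a much larger class of facets, indexed by families of linear orderings. It determines the number of all facets up to a constant in the base: for large $n$, that number lies between $(n/300)^{2^n}$ and $(4n)^{2^n}$. Under any fixed clique size limit $k\ge 3$ the number of facets is shown to be $n^{\Theta(n^k)}$. This disproves the conjectured description of the restricted polytope for every such $k$.

*Keywords:* learning decomposable models, characteristic imset, chordal graph polytope, clutter inequalities, number of facets

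## 1. Introduction: why count the facets

Score-based learning of a *decomposable model* is a search for the best chordal graph over a set $N$ of $n$ variables. When graphs are encoded by *characteristic imsets* [7], the usual scores become affine functions. Learning is then linear optimization over the convex hull of these vectors, the *chordal graph polytope* $D_N$. Its facets provide the strongest cutting planes for this task, so it matters how many there are and what share of them is known.

The main theorem of Studený and Cussens [14] assigns a facet of $D_N$ to every clutter of subsets of $N$ which has a singleton member and at least one other member. This yields $\exp(\Theta(2^n/\sqrt n))$ facets. They conjectured that only one further facet exists, and made a similar conjecture for the polytope $D_N^k$ with clique size limit $k$. The first conjecture holds for $n\le 5$, but Studený, Cussens and Kratochvíl [15] refuted it by means of a dual polyhedron. Linusson and Restadh [11] later studied the edges of $D_N$. As far as we know, the order of growth given by the clutter inequalities has not been improved.

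We introduce *ordering inequalities* and prove that each of them gives rise to a facet of $D_N$. Counting them leads to our main result: for all sufficiently large $n$,

$$
(n/300)^{2^n}\ \le\ \text{the number of facets of } D_N\ \le\ (4n)^{2^n}.
$$

Thus the logarithm of the number of facets is $2^n(\ln n+O(1))$, while the clutter inequalities only account for order $2^n/\sqrt n$. A second construction settles the order of this logarithm for $D_N^k$, for every fixed $k\ge3$.

Zero-one polytopes with very many facets were found by Bárány and Pór [1] using random methods, and Castillo and Ferroni [3] recently gave explicit ones with almost factorially many facets. In those papers the polytope may be chosen freely. Here it is prescribed, and most of the work goes into finding suitable faces of it.

Several ingredients have earlier sources. Inequalities that are tight along a chain of sets go back to Edmonds [5] and Lovász [12]. Multiplying facet counts over independent pieces is the principle of the free sums used in [9]. The function in §4 is modelled on the truncated zonotopes of complete bipartite graphs of Padrol and Poullot [13]. Faces of $D_N$ given by tight monotonicity inequalities occur in [11], and the packing in Appendix B is related to asymmetric covering codes [4]. The upper bound adapts the volume argument of Bárány, see [16, §2.2]. The three longer proofs are in the appendices.

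## 2. Basic concepts

### 2.1. Notation

We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$, and $\subset$ means strict inclusion. The symbol $\delta(\cdot)$ is $1$ if its argument is true and $0$ otherwise. A set function is *modular* if it has the form $V\mapsto\beta+\sum_{v\in V}\beta_v$. The number of facets of a polytope $P$ is $\Phi(P)$.

### 2.2. Chordal graphs

A graph is *chordal* if it has no induced cycle of length at least four. Hence the common neighbours of two non-adjacent nodes form a complete set. *Cliques* are maximal complete sets.

We use the following standard facts [2, 6, 10]. The cliques of a chordal graph can be arranged in a *junction tree*, in which the cliques containing any given set form a subtree. List them as $C_1,\dots,C_m$ so that every initial segment is a subtree. Then the *running intersection property* (RIP) holds: for $j\ge2$, the *separator* $\Sigma_j=C_j\cap\bigcup_{i<j}C_i$ lies in an earlier clique, namely the earlier neighbour of $C_j$ in the tree. The sets $C_j\setminus\Sigma_j$ are non-empty, so $m\le n$. Conversely, incomparable sets which cover $N$ and satisfy the RIP are the cliques of a chordal graph.

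### 2.3. Characteristic imset and the polytope

The *characteristic imset* of a chordal graph $G$ over $N$ is given by $\mathsf c_G(T)=\delta(T\text{ is complete in }G)$ for $T\subseteq N$. For $2\le k\le n$ put

$$
D_N^k=\operatorname{conv}\{\mathsf c_G:\ G\text{ is chordal over }N\text{ with cliques of size at most }k\},\qquad D_N=D_N^n .
$$

The polytope $D_N^k$ is a face of $D_N$. It is full-dimensional in the coordinates $T$ with $2\le|T|\le k$ [14, §2.5].

By [14, Lemma 3], the Möbius inversion of $\mathsf c_G$ satisfies

$$
\mathsf m_G(T):=\sum_{U\supseteq T}(-1)^{|U\setminus T|}\,\mathsf c_G(U)=\sum_{j=1}^m\delta(T=C_j)-\sum_{j=2}^m\delta(T=\Sigma_j). \tag{1}
$$

This transformation is invertible and $\mathsf c_G(\emptyset)=1$. So the affine functions of $\mathsf c_G$ are exactly the functions

$$
G\ \mapsto\ \sum_{j=1}^m f(C_j)-\sum_{j=2}^m f(\Sigma_j),\qquad f\text{ a real function on the subsets of }N. \tag{2}
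$$

### 2.4. Clutter inequalities

A *clutter* $\mathcal L$ is a class of incomparable sets. Its inequality says that the sum of $\mathsf m(T)$ over all sets $T$ containing a member of $\mathcal L$ is at least $1$. By [14, Theorem 2] it is facet-defining for $D_N$ whenever $\mathcal L$ contains a singleton and $|\mathcal L|\ge2$. The binary logarithm of the number of clutters on $n$ points is $(1+o(1))\binom n{\lfloor n/2\rfloor}$ [8], so there are $\exp(\Theta(2^n/\sqrt n))$ such inequalities.

### 2.5. Exposed classes of graphs

A class $\mathcal G$ of chordal graphs over $N$ is *exposed* if its characteristic imsets are the vertices of a face of $D_N$. A function on $\mathcal G$ is *affine* if it is the restriction of an affine function of $\mathsf c_G$. A non-negative affine function $t\not\equiv0$ on $\mathcal G$ is *rigid* if every affine function on $\mathcal G$ that vanishes at all zeros of $t$ is a multiple of $t$.

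**Lemma 1** (passing to a face and back). *Let $t$ be a non-negative affine function on an exposed class $\mathcal G$.*

*(i) The zeros of $t$ form an exposed class.*

*(ii) Suppose that $t$ is rigid and that the graphs in $\mathcal G$ have cliques of size at most $k$. Then $D_N^k$ has a facet-defining inequality $0\le\tau(\mathsf c)$ with $\tau(\mathsf c_G)=t(G)$ for all $G\in\mathcal G$. Rigid functions that are not proportional give different facets.*

*Proof.* A face of a face is a face, which is (i). For (ii), let $F$ and $F'\subset F$ be the faces of $D_N^k$ spanned by $\mathcal G$ and by the zeros of $t$. A proper face is the intersection of the facets containing it, so some facet $0\le\tau$ contains $F'$ but not $F$. By rigidity, $\tau$ restricts to a positive multiple of $t$, and we rescale it. Finally, a facet determines $\tau$ on $D_N^k$ up to a positive factor. $\square$

## 3. Star systems and their faces

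We look for a face of $D_N$ made of many cubes, each of which has coordinates of its own. Fix a partition

$$
N=M\cup B_1\cup\dots\cup B_6
$$

into non-empty sets. The sets $B_i$ are called *blocks*, and $E$ denotes the union of all blocks except $B_4$. Split $M$ into two *halves* $M_1,M_2$, each of size at least two, and fix distinct nodes $\gamma,\gamma'\in M_1$.

A *label* is a set $L\subseteq B_1\cup B_6$ which contains neither $B_1$ nor $B_6$. Put $q=2^{|B_1|}$, number the proper subsets of $B_1$ by $1,\dots,q-1$, and let $\lambda(L)$ be the number given to $L\cap B_1$.

**Definition 1** (star system). A *star system* is a class $\mathcal S$ of subsets of $N$, called *centres*. Each centre $S$ comes with a set $W_S\subseteq M\setminus S$ and a *level* $\ell(S)\in\{1,\dots,q-1\}$. The sets $S+w$, $w\in W_S$, are the *petals* of $S$. We require:

- **(S1)** Every centre meets $B_2$ and contains no block.
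- **(S2)** If $S'\ne S$ are centres and $S'$ is contained in $S\cup E$ or in a petal of $S$, then $\ell(S')<\ell(S)$ and $\gamma\notin W_S\cup W_{S'}$.

A label $L$ is *admissible* for $S$ if $S\cap B_6\subseteq L$ and, in addition, $\lambda(L)=\ell(S)$ or $W_S=\{\gamma\}$.

Take a centre $S$, an admissible label $L$ and a set $X\subseteq W_S$, and put $R=M\setminus(S\cup X)$. Let $G(S,L,X)$ be the graph with cliques

$$
\begin{aligned}
K_1&=B_1\cup B_2\cup L\cup S, & K_4&=B_4\cup B_5\cup L\cup R,\\
K_2&=B_2\cup B_3\cup L\cup(S\setminus B_1),\qquad & K_5&=B_5\cup B_6\cup L\cup R,\\
K_3&=B_3\cup B_4\cup L\cup(S\cap B_5), & &S+x\quad(x\in X).
\end{aligned} \tag{3}
$$

The set $K_i$ contains the blocks $B_i,B_{i+1}$ and no other block, and a petal contains no block. Each node outside $X$ lies in a non-empty run of consecutive sets $K_i$. Each $x\in X$ lies only in $S+x$, and $S\subseteq K_1$. So the sets (3) are incomparable and satisfy the RIP, and $G(S,L,X)$ is chordal. Let $\mathcal G(\mathcal S)$ be the class of all these graphs.

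**Lemma 2** (the face of a star system). *The class $\mathcal G(\mathcal S)$ is exposed. Its affine functions are exactly those of the form*

$$
u(S,L,X)=a(S,L)+\sum_{x\in X}y(S,x)+\psi_L\big((S\cap M)\cup X\big), \tag{4}
$$

*with arbitrary real numbers $a(S,L)$, $y(S,x)$ and arbitrary real functions $\psi_L$ on the subsets of $M$.*

The proof is in Appendix A. Its main task is to exclude graphs in which a node of $X$ is attached to a centre other than $S$. Such a centre has a lower level than $S$. The label carries the level of $S$ to the cliques that record $R$, and this lets an affine function detect the drop.

## 4. Ordering inequalities

In (4), the numbers $y(S,x)$ belong to a single centre, while the functions $\psi_L$ are shared. We shall force all the shared functions to agree, up to modular terms, with one multiple of

$$
\psi(V)=\delta(V=\emptyset)-|V\cap M_1|\cdot|V\cap M_2|,\qquad V\subseteq M .
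$$

A *square* $(Z;v,w)$ consists of a set $Z\subseteq M$ and distinct nodes $v,w\in M\setminus Z$. For a set function $\varphi$ write

$$
\Delta\varphi(Z;v,w)=\varphi(Z+v+w)-\varphi(Z+v)-\varphi(Z+w)+\varphi(Z).
$$

Then $\Delta\psi(Z;v,w)=\delta(Z=\emptyset)-\delta(v,w\text{ lie in different halves})$. We call the square *flat* if this number is zero. Note that $\Delta\psi(\emptyset;\gamma,\gamma')=1$.

**Lemma 3** (flat squares determine $\psi$). *If $\Delta\varphi$ vanishes on all flat squares, then $\varphi-\alpha\psi$ is modular for $\alpha=\Delta\varphi(\emptyset;\gamma,\gamma')$.*

*Proof.* Use Möbius inversion to write $\varphi(V)=\sum_{T\subseteq M\setminus V}\mu(T)$. Then

$$
\Delta\varphi(Z;v,w)=\sum_{T:\ \{v,w\}\subseteq T\subseteq M\setminus Z}\mu(T).
$$

If $T\ne M$ contains two nodes $v,w$ of one half, then $(M\setminus T;v,w)$ is flat. Induction on $|T|$ gives $\mu(T)=0$ for all such $T$. The flat squares with $Z=\emptyset$ now give $\mu(\{v,w\})=-\mu(M)$ for $v\in M_1$, $w\in M_2$.

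So the functions satisfying the hypothesis form a space of dimension at most $|M|+2$. It contains the modular functions, which have dimension $|M|+1$, and the non-modular function $\psi$. Hence these span the space, and evaluation at $(\emptyset;\gamma,\gamma')$ identifies $\alpha$. $\square$

**Definition 2** (rich star system). A star system is *rich* if its centres are divided into *ordinary* ones, all of which meet $M$, and the following *auxiliary* ones, all of which are disjoint from $B_6$:

- **(R1)** for every flat square $(Z;v,w)$ and every $l\in\{1,\dots,q-1\}$, a centre $S$ with $S\cap M=Z$, $W_S=\{v,w\}$ and $\ell(S)=l$;
- **(R2)** two centres $S^0,S^1$ with $S^0\cap M=\emptyset$, $S^1\cap M=\{\gamma'\}$ and $W_{S^0}=W_{S^1}=\{\gamma\}$.

**Definition 3** (ordering inequality). In a rich star system, choose a linear ordering $\prec_S$ of $W_S$ for every ordinary centre $S$. For ordinary $S$ put

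$$
t_\prec(S,L,X)=\big|\{(v,w):\ v\prec_S w,\ v\notin X,\ w\in X,\ v\text{ and }w\text{ lie in different halves}\}\big|,
$$

and for auxiliary $S$ put $t_\prec(S,L,X)=0$. The *ordering inequality* is the constraint $0\le t_\prec$ on $\mathcal G(\mathcal S)$.

**Example 1** (a centre with four petals). Let $W_S$ be ordered as $v_1\prec w_1\prec v_2\prec w_2$, with $v_i\in M_1$ and $w_i\in M_2$. Writing $\xi_v=\delta(v\in X)$, we get

$$
t_\prec(S,L,X)=\xi_{w_1}+\xi_{v_2}+2\xi_{w_2}-(\xi_{v_1}+\xi_{v_2})(\xi_{w_1}+\xi_{w_2}).
$$

The ordering affects only the linear part. The quadratic part is supplied by the shared function $\psi$, which is why the orderings can be chosen independently at different centres.

## 5. The ordering inequalities yield facets

**Theorem 1** (facets from orderings). *Let $\mathcal S$ be a rich star system in which $W_S$ meets both halves for at least one ordinary centre $S$. For every choice of orderings, $t_\prec$ is a rigid affine function on $\mathcal G(\mathcal S)$. Hence every ordering inequality extends to a facet-defining inequality for $D_N$.*

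*Proof.* The function $t_\prec$ is non-negative, and it is non-zero by the assumption. We claim that, for every centre $S$,

$$
X\ \mapsto\ t_\prec(S,L,X)-\psi\big((S\cap M)\cup X\big)\quad\text{is modular and independent of }L. \tag{5}
$$

For auxiliary $S$ this holds because $X$ ranges over a flat square or over the subsets of a singleton. For ordinary $S$, let $d_w$ count the predecessors of $w$ in the other half. Summing $\xi_w-\xi_v\xi_w$ over the pairs $v\prec_S w$ from different halves gives

$$
t_\prec(S,L,X)=\sum_{w\in X}d_w-|X\cap M_1|\cdot|X\cap M_2| .
$$

Since $S\cap M\ne\emptyset$, the function $\psi((S\cap M)\cup X)$ is also the sum of a modular function of $X$ and $-|X\cap M_1|\cdot|X\cap M_2|$. This proves (5). Thus $t_\prec$ has the form (4) with $\psi_L=\psi$, and it is affine.

Now let a function $u$ of the form (4) vanish at all zeros of $t_\prec$. In particular, it vanishes whenever $S$ is auxiliary. Fix a label $L$. It is admissible for all centres in (R1) of level $\lambda(L)$. Taking second differences of $u(S,L,\cdot)$ at these centres shows that $\Delta\psi_L$ vanishes on all flat squares. By Lemma 3, $\psi_L-\alpha_L\psi$ is modular, where $\alpha_L=\Delta\psi_L(\emptyset;\gamma,\gamma')$.

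The label $L$ is also admissible for both centres in (R2). Comparing $X=\emptyset$ with $X=\{\gamma\}$ at these centres gives

$$
\psi_L(\{\gamma\})-\psi_L(\emptyset)=-y(S^0,\gamma),\qquad \psi_L(\{\gamma,\gamma'\})-\psi_L(\{\gamma'\})=-y(S^1,\gamma).
$$

So $\alpha_L=y(S^0,\gamma)-y(S^1,\gamma)$ is a number $\alpha$ which does not depend on $L$.

By (4) and (5), for each fixed pair $(S,L)$ the difference $u-\alpha t_\prec$ is a modular function of $X\subseteq W_S$. If $S$ is auxiliary, it vanishes for all $X$. If $S$ is ordinary, it vanishes on all initial segments of $\prec_S$, since these are zeros of $t_\prec$. A modular function which vanishes on a maximal chain is zero. Hence $u=\alpha t_\prec$, and $t_\prec$ is rigid. The last assertion follows from Lemmas 1 and 2. $\square$

Call a rich star system *balanced* if, for every ordinary centre $S$, the set $W_S$ has the same number $\nu_S\ge1$ of nodes in each half.

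**Corollary 1.** *Every balanced rich star system gives $\Phi(D_N)\ge\prod_{S\text{ ordinary}}(\nu_S!)^2$.*

*Proof.* At each ordinary centre use one of the $(\nu_S!)^2$ alternating orderings $v_1\prec w_1\prec v_2\prec w_2\prec\cdots$ with $v_i\in M_1$, $w_i\in M_2$. Then $t_\prec(S,L,\{v_i\})=i-1$ and $t_\prec(S,L,\{w_i\})=i$. Every centre has an admissible label, so $t_\prec$ determines all the orderings, and its least positive value is $1$. Different choices therefore give non-proportional rigid functions, and Lemma 1 applies. $\square$

## 6. The number of facets

It remains to find a star system with large stars whose petals cover almost all subsets of $N$. This is done by a random construction in Appendix B.

**Lemma 4** (a large star system). *For all sufficiently large $n$ there is a balanced rich star system with $\prod_{S\text{ ordinary}}(\nu_S!)^2\ge(n/300)^{2^n}$.*

The opposite bound comes from the sparsity of the vectors $\mathsf m_G$.

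**Lemma 5** (upper bound). *If $2\le k\le n$ and $d=\dim D_N^k$, then $\Phi(D_N^k)\le(d+1)(4n)^d$.*

*Proof.* On the coordinates $2\le|T|\le k$, the map $\mathsf c\mapsto\mathsf m$ is triangular with unit diagonal. It takes $D_N^k$ to a full-dimensional lattice polytope in $\mathbb R^d$. By (1), the vertices of the image have $\ell_1$-norm at most $2n$, so its volume is at most $(4n)^d/d!$.

Triangulate the image using only its vertices. Each $d$-simplex has volume at least $1/d!$, so there are at most $(4n)^d$ of them. Every facet hyperplane of the polytope is spanned by one of the $d+1$ facets of one of these simplices. $\square$

We arrive at the main result.

**Theorem 2** (the number of facets of the chordal graph polytope). *For all sufficiently large $n=|N|$,*

$$
(n/300)^{2^n}\ \le\ \Phi(D_N)\ \le\ (4n)^{2^n}.
$$

*Proof.* The lower bound follows from Corollary 1 and Lemma 4. For the upper bound, use Lemma 5 with $d=2^n-n-1$ and $d+1\le(4n)^{n+1}$. $\square$

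So the proportion of facets given by clutter inequalities tends to zero. The same holds for every class of inequalities with small integer coefficients, in terms of either $\mathsf c$ or $\mathsf m$. Indeed, only $(n/350+1)^{2^n}$ or fewer integer coefficient vectors have all entries bounded by $n/700$ in absolute value.

## 7. The case of a clique size limit

The graphs in §3 have large cliques, so a fixed limit $k$ needs a different face. It is described in Appendix C, where we prove the following.

**Lemma 6** (facets under a clique size limit). *Fix $k\ge3$, let $n$ be sufficiently large and put $r=\lfloor n/(10k)\rfloor$. Then*

$$
\Phi(D_N^k)\ \ge\ \Big(\frac{(3r)!}{6^r}\Big)^{\frac12\left(\frac n{2k}\right)^{k-1}} .
$$

**Theorem 3** (the number of facets in the restricted case). *For every fixed $k\ge3$ one has $\Phi(D_N^k)=n^{\Theta(n^k)}$, with constants depending on $k$.*

*Proof.* Combine Lemmas 5 and 6, using $\dim D_N^k\le n^k$ and $\ln((3r)!/6^r)=\Theta(n\ln n)$. $\square$

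Conjecture 2 of [14] says that $D_N^k$ is described by non-negativity constraints and by inequalities of clutters whose members have fewer than $k$ elements. That list has only $2^{O(n^{k-1})}$ entries. Hence the conjecture fails for every $k\ge3$ once $n$ is large. The assumption $k\ge3$ in Theorem 3 is necessary, since the forest polytope $D_N^2$ has $O(2^n)$ facets [5].

## 8. Conclusion: remaining open tasks

The ordering inequalities give enough facets to match the total number up to a constant in the base. They do not give a complete description of $D_N$. We have specified each of them on a face, and Lemma 1 guarantees an extension to the whole polytope without giving a formula for it. Explicit extensions would be needed for use as cutting planes.

We have not optimized the constant $300$ or the threshold for $n$. It is open whether $\Phi(D_N)^{1/2^n}/n$ converges. It is also open whether $\ln\Phi(D_N^k)$ is asymptotic to $\binom nk\ln n$ for fixed $k\ge3$.

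## Appendix A. Proof of Lemma 2

We have to show that $\mathcal G(\mathcal S)$ is exposed and that its affine functions are given by (4).

*Proof.* Two distinct centres cannot satisfy the premise of (S2) in both directions. This has three consequences:

- a centre $S$ is determined by $S\setminus E$;
- no set is a petal of two centres;
- no petal is a centre.

We start with all chordal graphs over $N$ and repeatedly pass to the zeros of non-negative affine functions, as Lemma 1(i) allows. Every function used vanishes on $\mathcal G(\mathcal S)$. The word "affine" always refers to the class retained so far.

**Step 1: five distinguished cliques.** Retain the graphs with

$$
\mathsf c(B_i\cup B_{i+1})=1\quad(1\le i\le5),\qquad \mathsf c(B_i\cup B_{i+2})=0\quad(1\le i\le4).
$$

For such a graph, let $A_i$ be the set of nodes $v$ for which $B_i+v$ is complete, and put $C_i=A_i\cap A_{i+1}$ for $i\le5$. Thus $v\in C_i$ if and only if $(B_i\cup B_{i+1})+v$ is complete. In $G(S,L,X)$ one has $C_i=K_i$.

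For $i\le4$ there are non-adjacent nodes $b\in B_i$ and $b'\in B_{i+2}$. Neither lies in $A_i\cap A_{i+2}$, and all nodes of this set are their common neighbours. Hence $C_i\cap C_{i+1}$ is complete.

For $i\le4$ put $P_i=B_i$ and $Q_i=B_{i+2}$, with the exceptions $P_2=B_2\cup M$ and $Q_3=B_5\cup M$. By (3), $K_i\setminus K_{i+1}\subseteq P_i$ and $K_{i+1}\setminus K_i\subseteq Q_i$. In $G(S,L,X)$ the only cliques containing $B_{i+1}$ are $K_i$ and $K_{i+1}$. So the non-negative functions

$$
\begin{aligned}
&\mathsf c(B_{i+1}+v)-\mathsf c\big((B_{i+1}\cup B_{i+2})+v\big)&&(v\notin P_i),\\
&\mathsf c(B_{i+1}+v)-\mathsf c\big((B_i\cup B_{i+1})+v\big)&&(v\notin Q_i)
\end{aligned}
$$

vanish on $\mathcal G(\mathcal S)$. Retain their common zeros. These graphs satisfy

$$
C_i\setminus C_{i+1}\subseteq P_i,\qquad C_{i+1}\setminus C_i\subseteq Q_i\qquad(1\le i\le4). \tag{A.1}
$$

Each of the sets $C_1\setminus B_1$, $C_2\setminus B_3$, $C_3\setminus B_4$, $C_4\setminus B_4$, $C_5\setminus B_6$ therefore lies in one of the complete sets $C_j\cap C_{j+1}$. A node of $B_i\cup B_{i+1}$ is adjacent to all other nodes of $C_i$. Hence $C_i$ is complete, and it is the unique clique containing $B_i\cup B_{i+1}$.

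It follows that $\delta(T\subseteq C_i)=\mathsf c(T\cup B_i\cup B_{i+1})$ for all $T\subseteq N$. By Möbius inversion, *every real function of a single set $C_i$ is affine*.

**Step 2: the form of these cliques.** For each $i\le5$, retain the graphs in which $C_i$ equals the set $K_i$ of some member of $\mathcal G(\mathcal S)$. This is allowed because the indicator of failure is a function of $C_i$. Now $C_3$ is disjoint from $B_2\cup M$, $C_4$ from $B_3$, and $C_5$ from $B_4$.

Let $C_2$ be the set $K_2$ for a centre $S$ and an admissible label $L$. By (A.1), $C_1$ and $C_2$ agree outside $B_1\cup B_3$. So the centre used in $C_1$ agrees with $S$ outside $E$, and hence equals $S$. Thus $C_1$ is the set $K_1$ for the pair $(S,L)$. Next, (A.1) gives

$$
C_3=\big(C_2\setminus(B_2\cup M)\big)\cup B_4,\qquad C_4=(C_3\setminus B_3)\cup B_5\cup R,\qquad C_5=(C_4\setminus B_4)\cup B_6
$$

for some $R\subseteq M$. So $C_1,\dots,C_5$ are given by the formulas (3). Since $R\cap S\subseteq C_2\cap C_4\subseteq A_3\cap A_4=C_3$, we have $R\cap S=\emptyset$. The nodes outside the five cliques form the set $X:=M\setminus(S\cup R)$.

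The pair $(S,L)$ is determined by $C_2$, and the pair $(L,R)$ by $C_4$. Therefore

$$
\text{all functions of }(S,L)\text{ and all functions of }(L,R)\text{ are affine.} \tag{A.2}
$$

Each of the sets $C_i$ and $C_i\cap C_{i+1}$ depends on only one of these two pairs. For $C_3\cap C_4$ this is because it equals $B_4\cup L\cup(S\cap B_5)$.

**Step 3: the five cliques form a path.** For $i\le4$ and $T\supseteq B_{i+1}$, the function

$$
\mathsf c(T)-\delta(T\subseteq C_i)-\delta(T\subseteq C_{i+1})+\delta(T\subseteq C_i\cap C_{i+1})
$$

is non-negative, and it is affine by (A.2). Retain the common zeros. Then $C_i$ and $C_{i+1}$ are the only cliques containing $B_{i+1}$, so they are adjacent in a junction tree.

We can thus extend $C_1,\dots,C_5$ to an RIP ordering $C_1,\dots,C_m$ with $\Sigma_{i+1}=C_i\cap C_{i+1}$ for $i\le4$. The sets $C_j\setminus\Sigma_j$, $j\ge6$, partition $X$. By (2) and (A.2), the function

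$$
f^\circ(G):=\sum_{j\ge6}\big[f(C_j)-f(\Sigma_j)\big]
$$

is affine for every set function $f$.

**Step 4: the other cliques are petals.** Put $g(T)=|U|+\ell(U)/q$ if $T$ is a centre $U$ or a petal of $U$, and put $g(T)=|T|$ otherwise. We claim that $T\subset T'$ implies $g(T)\le g(T')$, with equality exactly when $T$ is a centre and $T'$ is one of its petals.

First let $|T'|=|T|+1$. Always $g(T)<|T'|$ and $g(T')>|T|$. If $T$ is not a centre then $g(T)\le|T|$, and if $T'$ is not a petal then $g(T')\ge|T'|$. In both cases $g(T)<g(T')$. If $T$ is a centre and $T'$ is a petal of a centre $U\ne T$, then $|T|=|U|$ and (S2) gives $g(T)<g(T')$. The general case follows along a saturated chain, where two consecutive equalities are impossible because no petal is a centre.

So $g^\circ\ge0$, and we retain its zeros. For every $j\ge6$ the separator $\Sigma_j$ is now a centre, and $C_j=\Sigma_j+x_j$ with $x_j\in W_{\Sigma_j}$.

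**Step 5: all petals belong to $S$.** For $j\ge6$, the centre $\Sigma_j$ lies in an earlier clique. Since $\Sigma_j$ meets $B_2$, that clique is not $C_3$, $C_4$ or $C_5$. So $\Sigma_j$ lies in $C_1\cup C_2\subseteq S\cup E$, or in a petal of some $\Sigma_i$ with $6\le i<j$. Induction on $j$, using (S2), gives

$$
\Sigma_j=S,\qquad\text{or else}\qquad \ell(\Sigma_j)<\ell(S)\ \text{ and }\ \gamma\notin W_S\cup W_{\Sigma_j}. \tag{A.3}
$$

Put $\pi(U+w)=\ell(U)$ for every centre $U$ and $w\in W_U-\gamma$, and let $\pi$ be zero on all other sets. Consider

$$
\ell(S)\,|X-\gamma|-\pi^\circ(G)=\sum_{j\ge6:\ x_j\ne\gamma}\big[\ell(S)-\ell(\Sigma_j)\big]. \tag{A.4}
$$

By (A.3) this is non-negative. It vanishes exactly when $\Sigma_j=S$ for all $j\ge6$, because $\Sigma_j\ne S$ forces $x_j\ne\gamma$.

To see that (A.4) is affine, recall that $\lambda(L)=\ell(S)$ unless $W_S=\{\gamma\}$. In that exceptional case (A.3) gives $X\subseteq\{\gamma\}$. In both cases

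$$
\ell(S)\,|X-\gamma|=\lambda(L)\,|X-\gamma|=\lambda(L)\,|(M\setminus S)-\gamma|-\lambda(L)\,|R-\gamma|,
$$

which is affine by (A.2). The zeros of (A.4) are precisely the graphs $G(S,L,X)$. Hence $\mathcal G(\mathcal S)$ is exposed.

**Step 6: the affine functions.** By Step 2, a graph in $\mathcal G(\mathcal S)$ determines its triple $(S,L,X)$. On this class, a function (2) is the sum of a function of $(S,L)$, a function of $(L,R)$, and $\sum_{x\in X}[f(S+x)-f(S)]$. As $M\setminus R=(S\cap M)\cup X$, it has the form (4).

Conversely, the first and last terms of (4) are affine by (A.2). The middle term is $f^\circ$ for the function $f$ equal to $y(S,x)$ on each petal $S+x$ and zero elsewhere. $\square$

## Appendix B. Proof of Lemma 4

We need a balanced rich star system with $\sum_S 2\ln(\nu_S!)\ge2^n\ln(n/300)$. Throughout, $n$ is sufficiently large.

*Proof.* Choose the partition of $N$ with

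$$
|M_1|=|M_2|=h:=\lfloor n/20\rfloor,\qquad |B_1|=\lceil0.6\log_2n\rceil,\qquad |B_i|=\lceil0.05\log_2n\rceil\quad(i=2,3,5,6).
$$

Then $n^{0.6}\le q\le2n^{0.6}$ and $2^{|E|}\le32n^{0.8}$. Split the remaining block $B_4$ into three parts $B',B'',B'''$, each of size at least $n/4$.

**Auxiliary centres.** Definition 2 asks for at most $n^32^{n/10}$ auxiliary centres. The set $B'''$ has at least $2^{n/4}/(n+1)$ subsets of size $\lfloor|B'''|/2\rfloor$, so each auxiliary centre can be given its own such subset $J$. Fix $b\in B_2$. If the prescribed intersection with $M$ is $Z$, take the centre $(Z\cup B'\cup J)+b$. Give level $1$ to the two centres in (R2). All these centres satisfy (S1) and are disjoint from $B_6$.

**Typical sets.** Call $Y\subseteq M\cup B_4$ *typical* if

$$
\big|\,|Y\cap A|-|A|/2\,\big|\le n^{0.55}\qquad\text{for }A=M_1,\,M_2,\,B',\,B'',\,B'''.
$$

Call $H\subseteq E$ *typical* if it meets $B_2$ and contains no block. By Chebyshev's inequality and a union bound, there are $(1-O(n^{-0.05}))2^n$ pairs $(Y,H)$ of typical sets.

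Ordinary centres will have the form $Y\cup H$ for such pairs, so they satisfy (S1) and meet $M$. A typical $Y$ meets $B''$ and does not contain $B'$. Hence an auxiliary centre and any other centre have incomparable intersections with $B_4$. The premise of (S2) can therefore hold only for two ordinary centres.

**Ordinary centres.** Put

$$
\varepsilon=\frac1{\ln^2n},\qquad \sigma=\Big\lceil\frac1\varepsilon\ln\frac1\varepsilon\Big\rceil,\qquad p=\frac\varepsilon h,\qquad \kappa_s=(1-\varepsilon)\,e^{-\varepsilon s}\,\frac h2\quad(1\le s\le\sigma).
$$

Note that $\varepsilon/2\le e^{-\varepsilon\sigma}\le\varepsilon$. A *mark* is a pair $(H,s)$ with $H$ typical and $s\in\{1,\dots,\sigma\}$. Independently for each typical $Y$, give $Y$ at most one mark, each mark having probability $p$. This is possible because the total probability is at most $p\sigma2^{|E|}\le n^{-0.1}$. Sets that are not typical stay unmarked.

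Suppose that $Y$ has the mark $(H,s)$. Call a node $w\in M\setminus(Y+\gamma)$ *free* if

- $Y+w$ is unmarked, and
- no set $Y+w-v$ with $v\in Y\cap M$ has a mark $(H,s')$ with $s'\le s$.

If each half has at least $\kappa_s$ free nodes, declare $S=Y\cup H$ an ordinary centre. Let $W_S$ consist of $\nu_S=\lceil\kappa_s\rceil$ free nodes from each half.

The *key* of this centre is the triple

$$
\big(\,|Y\cap M|+2|Y\cap B_4|,\ \ |H|,\ \ -s\,\big).
$$

There are $O(n^{0.55}\,|E|\,\sigma)$ possible keys, which is fewer than $q$. Let $\ell(S)$ be the rank of the key in increasing lexicographic order.

**Verification of (S2).** For ordinary centres, $\gamma\notin W_S$ by construction. Let $S=Y\cup H$ and $S'=Y'\cup H'$, with marks $(H,s)$ and $(H',s')$, satisfy the premise of (S2). Since a set has at most one mark, $Y'\ne Y$. If $Y'\subset Y$, the first entry of the key is smaller for $S'$.

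Otherwise $S'\subseteq S+w$ for a free node $w\in Y'$, and so $H'\subseteq H$. As $Y+w$ is unmarked, $Y'$ arises from $Y+w$ by deleting a non-empty subset of $Y$. The first entry of the key is then smaller for $S'$, unless $Y'=Y+w-v$ with $v\in Y\cap M$, when the first entries are equal. In that case either $|H'|<|H|$, or $H'=H$ and freeness gives $s'>s$. So $\ell(S')<\ell(S)$ in all cases.

Thus every outcome is a balanced rich star system.

**The expected size.** Condition on $Y$ having the mark $(H,s)$. Whether $w$ is free depends only on the marks of sets $Y'$ with $Y'\setminus Y=\{w\}$. These events are therefore independent for different $w$. Uniformly in $Y,H,s$, each has probability at least

$$
(1-n^{-0.1})(1-ps)^{h+2n^{0.55}}\ \ge\ \big(1-O(n^{-0.1})\big)\,e^{-\varepsilon s}.
$$

Each half contains at least $h/2-n^{0.55}-1$ candidates $w$. So the expected number of free nodes in a half is at least $(1-\varepsilon/2)e^{-\varepsilon s}h/2\ge\kappa_s+\varepsilon^2h/8$, and the variance is at most $h$. By Chebyshev's inequality, $Y\cup H$ becomes a centre with conditional probability at least $1-128/(\varepsilon^4h)\ge1-\varepsilon$.

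We have $\ln(\nu_S!)\ge\kappa_s(\ln\kappa_s-1)>0$ and $2p\kappa_s=(1-\varepsilon)\varepsilon e^{-\varepsilon s}$. Consequently

$$
\mathbb E\sum_{S\text{ ordinary}}2\ln(\nu_S!)\ \ge\ \big(1-O(\varepsilon)\big)\,2^n\sum_{s=1}^\sigma\varepsilon e^{-\varepsilon s}\Big(\ln\frac n{40}-1-\varepsilon s-o(1)\Big).
$$

The two sums involved satisfy

$$
\sum_{s=1}^\sigma\varepsilon e^{-\varepsilon s}=\frac{\varepsilon\,(1-e^{-\varepsilon\sigma})}{e^\varepsilon-1}=1-O(\varepsilon),\qquad
\sum_{s\ge1}\varepsilon^2s\,e^{-\varepsilon s}=\Big(\frac{\varepsilon/2}{\sinh(\varepsilon/2)}\Big)^2\le1 .
$$

Since $\varepsilon\ln n\to0$, the expectation is at least $2^n(\ln(n/40)-2-o(1))$. As $40e^2<300$, some outcome has the required property. $\square$

## Appendix C. Proof of Lemma 6

For fixed $k\ge3$ and $r=\lfloor n/(10k)\rfloor$, we construct an exposed class with cliques of size at most $k$ and count rigid functions on it. The notation for the parts of $N$ is independent of §3.

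*Proof.* Partition $N$ into sets $M,A_0,A_1,\dots,A_{k-1},\{b,o\}$, where

$$
M=M_0+\gamma,\quad \gamma\notin M_0,\quad |M_0|=3r,\qquad A_0=\{a_1,\dots,a_r\},\qquad |A_i|\ge\frac n{2k}\quad(i\ge1).
$$

Fix a forest $F$ consisting of a spanning path on each $A_i$, the edge $ob$, and one edge from $o$ to $A_1$. A *transversal* is a set consisting of one node from each of $A_1,\dots,A_{k-1}$.

For a transversal $S$, an index $j\in\{1,\dots,r\}$ and a set $X\subseteq M$, obtain $G(S,j,X)$ from $F$ as follows. Make $S$ complete and add the edge $ba_j$. Then join each node of $X$ to all of $S$, and each node of $M\setminus X$ to $b$ and $a_j$. Outside $M$ this graph is a complete set with trees attached, and every node of $M$ has a complete neighbourhood. So it is chordal, with cliques of size at most $k$. Let $\mathcal G$ be the class of these graphs.

**The class is exposed.** By fixing coordinates to $1$ or $0$, retain the chordal graphs which contain $F$ and in which every complete set is complete in some member of $\mathcal G$. In such a graph $M$ is independent and each $A_i$ induces its path. No triangle contains $o$ or two nodes of one $A_i$.

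A triangle-free chordal graph is a forest. Hence at most one edge joins two different sets $A_i$, and a node outside $A_i$ has at most one neighbour in $A_i$. In particular, $\sum_S\mathsf c(S)\le1$ and $\sum_j\mathsf c(\{b,a_j\})\le1$, where $S$ runs over the transversals. Retain the graphs with equality in both. Outside $M$ they now have the required form.

In a chordal graph, a node on a cycle lies in a triangle. So $o$ is on no cycle, and no $w\in M$ has neighbours both in $A_0+b$ and in $A_1\cup\dots\cup A_{k-1}$. Therefore

$$
\sum_S\mathsf c(S+w)+\sum_j\mathsf c(\{b,a_j,w\})\le1\qquad(w\in M).
$$

Requiring equality for all $w$ leaves exactly $\mathcal G$, which is thus exposed.

On $\mathcal G$, every coordinate $\mathsf c(T)$ has the form

$$
u(S,j,X)=\beta(S)+\beta'(j)+\sum_{w\in X}\eta(S,w)+\sum_{w\in M\setminus X}\zeta(j,w). \tag{C.1}
$$

Conversely, every function (C.1) is a linear combination of the coordinates $\mathsf c(S)$, $\mathsf c(\{b,a_j\})$, $\mathsf c(S+w)$ and $\mathsf c(\{b,a_j,w\})$. So (C.1) describes the affine functions on $\mathcal G$.

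**The inequalities.** Put $z_j(w)=j$ for $w\in M_0$ and $z_j(\gamma)=\delta(j\text{ is odd})$. A *profile* is a function $y$ on $M$, with values in $\{1,\dots,r\}$ on $M_0$ and $y(\gamma)\in\{0,1\}$, such that

$$
|\{w\in M_0:\ y(w)>j\}|+(-1)^j\,y(\gamma)=3(r-j)\qquad(1\le j<r). \tag{C.2}
$$

The profiles with $y(\gamma)=0$ are those taking each value three times on $M_0$, so there are $(3r)!/6^r$ of them. A profile with $y(\gamma)=1$ exists because the numbers $3(r-j)-(-1)^j$ decrease with $j$ and lie between $0$ and $3r$.

Assign a profile $y_S$ to every transversal and put

$$
t(S,j,X)=\sum_{w\in X}y_S(w)+\sum_{w\in M\setminus X}z_j(w)-\sum_{w\in M}\min\{y_S(w),z_j(w)\}\ \ge\ 0 .
$$

By (C.2), the last sum grows by $3(r-j)$ when $j$ is replaced by $j+1$, whatever $S$ is. It is thus a function of $S$ plus a function of $j$, and $t$ is affine. The zeros of $t$ are the triples in which every $w$ contributes the smaller of its two values.

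Fix $w_0\in M_0$. Reserve at most $6r^2$ transversals, and fix their profiles once and for all so that they include:

- **(a)** a profile with $y(\gamma)=1$;
- **(b)** for every $j<r$ and $w\in M_0-w_0$, two profiles with $y(\gamma)=0$ whose sets $\{v\in M_0:y(v)>j\}$ differ exactly by exchanging $w$ and $w_0$.

The profiles of the other transversals are arbitrary. Note that $t$ is already non-zero on the graphs with reserved transversals.

**Rigidity.** Let $u$, written as in (C.1), vanish at all zeros of $t$. If $y_S(w)=z_j(w)$, then two zeros of $t$ with these $S$ and $j$ differ only in whether $w\in X$. Hence

$$
y_S(w)=z_j(w)\quad\Longrightarrow\quad\eta(S,w)=\zeta(j,w). \tag{C.3}
$$

Both values of $y_S(\gamma)$ occur, so $\zeta(j,\gamma)$ depends only on the parity of $j$. After subtracting a multiple of $t$ from $u$, we may assume that it does not depend on $j$ at all. We must show that now $u=0$.

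For $j<r$ put $d_j(w)=\zeta(j+1,w)-\zeta(j,w)$. Given $S$, let $X$ consist of the nodes $w\in M_0$ with $y_S(w)\le j$, together with $\gamma$ if $y_S(\gamma)=0$. Both $(S,j,X)$ and $(S,j+1,X)$ are zeros of $t$. Subtracting the two equations $u=0$ gives

$$
\sum_{w\in M_0:\ y_S(w)>j}d_j(w)=\beta'(j)-\beta'(j+1)\qquad\text{for every }S.
$$

By (b), $d_j$ is constant on $M_0$. By (C.2), the number of summands for the profile in (a) differs by one from that for the profiles in (b). So $d_j=0$ and $\beta'(j)=\beta'(j+1)$.

Thus $\beta'$ is constant and $\zeta(j,w)=\zeta(w)$ does not depend on $j$. Every value $y_S(w)$ equals some $z_j(w)$, so (C.3) gives $\eta(S,w)=\zeta(w)$. Hence $u$ depends only on $S$. Every $S$ occurs in a zero of $t$, and so $u=0$. This proves that $t$ is rigid.

**Counting.** All the functions $t$ agree and are non-zero on the graphs with reserved transversals, so two of them are proportional only if they are equal. They determine the profiles through

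$$
y_S(w)=z_1(w)+t(S,1,\{w\})-t(S,1,\emptyset).
$$

The number of unreserved transversals is at least $(\frac n{2k})^{k-1}-6r^2\ge\frac12(\frac n{2k})^{k-1}$. Each can be given any of $(3r)!/6^r$ profiles, and Lemma 1(ii) completes the proof. $\square$

## References

[1] I. Bárány and A. Pór. On 0-1 polytopes with many facets. *Advances in Mathematics*, 161:209–228, 2001.

[2] J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, pages 1–29. Springer, 1993.

[3] F. Castillo and L. Ferroni. Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247, 2026.

[4] J. N. Cooper, R. B. Ellis, and A. B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory A*, 100:232–249, 2002.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

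[6] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory B*, 16:47–56, 1974.

[7] R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349, 2012.

[8] D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. *Proceedings of the American Mathematical Society*, 21:677–682, 1969.

[9] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, and G. M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete and Computational Geometry*, 17:439–448, 1997.

[10] S. L. Lauritzen. *Graphical Models*. Clarendon Press, Oxford, 1996.

[11] S. Linusson and P. Restadh. Rhombus criterion and the chordal graph polytope. arXiv:2305.05275, 2023.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

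[13] A. Padrol and G. Poullot. The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307, 2025.

[14] M. Studený and J. Cussens. Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, 88:259–281, 2017. Statement numbers refer to the manuscript of November 2016.

[15] M. Studený, J. Cussens, and V. Kratochvíl. The dual polyhedron to the chordal graph polytope and the rebuttal of the chordal graph conjecture. *International Journal of Approximate Reasoning*, 138:188–203, 2021.

[16] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, DMV Seminar 29, pages 1–41. Birkhäuser, 2000.
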